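# A Short Proof of the Asymptotic Normality of the Generalized Durbin Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the main theorem of Moriya and Noda (2026): the generalized Durbin estimator of a multiple-equation regression is consistent and asymptotically normal, with a Murphy–Topel covariance matrix. The proof rests on an exact relation between the two steps of the estimator, in which the lagged variables cancel from the score. The only limit theorems needed are the ergodic theorem and the central limit theorem for i.i.d. vectors. We neither derive the limit law of the estimated lag coefficients nor evaluate the Jacobian that links the two steps. The argument requires two moments instead of more than four, makes two rank conditions redundant, and gives the covariance matrix in closed form.

**Keywords:** Durbin Regression; Two-Step Estimation; Influence Function; Wald Test

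**JEL Classification Numbers:** C12; C13; C32.

## 1 Introduction

Many economic hypotheses restrict several regression equations at once. A factor pricing model, for instance, predicts that the intercepts of all test assets are zero (Gibbons et al. (1989)). With time-series data, past errors may move current regressors, and past regressors may move current errors. Ordinary least squares (OLS) is then inconsistent in general, and tests built on it are unreliable.

Moriya and Noda (2026), hereafter MN, handle feedback in both directions with a generalized Durbin (GD) estimator. Its first step adds lags of all observed variables to each equation and applies OLS. Its second step filters the system with the estimated lag coefficients and applies generalized least squares (GLS). Their main result, Theorem 3, gives the limiting normal law of this estimator, with a covariance matrix corrected for the first step. Their Theorem 2 gives consistency, and their Corollary 5 gives the Wald test.

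MN obtain the result from the general theory of two-step estimators. That route begins with moment bounds and the consistency of each step. It then linearizes the whole first-step estimator and carries its error into the second step through a chain of Jacobians. Finally, it calls for a central limit theorem for an adjusted moment that is in general serially correlated.

Most of this work can be avoided, because *the second step filters with variables that the first step has already projected out*. The first-step residuals are exactly orthogonal to every lag. When the second-step score is evaluated at the first-step slopes, the filtered regressors can therefore be replaced by the regressor innovations, which are i.i.d.

We make three contributions. First, we turn this observation into a self-contained proof of MN's theorem, including their expression for the covariance matrix. Second, we weaken the hypotheses: second moments replace moments of order $4+2\delta$, and both rank conditions on the first step are dropped. Third, we evaluate the covariance matrix and show that it is positive definite. When all equations share the same regressors, as in MN's simulations and application, the GLS step turns out to leave the slopes numerically unchanged.

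Section 2 sets out the model and the results, and Section 3 concludes. The Appendix contains all proofs and uses none of MN's results.

### Related literature

Our argument draws on three bodies of work. The first concerns regressions with dynamic errors. The augmented regression goes back to Durbin (1960). Baillie et al. (2024) study it for one equation without an intercept when regressors and errors follow a joint vector autoregression (VAR). Moriya and Noda (2025) treat multivariate feasible GLS when the regressors are independent of the error innovations. The closest work is MN, to whom the estimator and the theorem are due, and we know of no proof other than theirs. Its details are in an online appendix that we were unable to consult. Our comparisons refer to the argument laid out in their Sections 2.4, 2.6 and 2.7.

The second concerns the algebra of least squares. Partialling out is due to Frisch and Waugh (1933) and Lovell (1963). Zellner (1962) showed that GLS reduces to OLS under common regressors, and our Lemma 2 is a relative of that fact. Montiel Olea and Plagborg-Møller (2021) simplify inference for local projections by noting that controlling for lags replaces a regressor with its innovation. We use the same idea.

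The third concerns linearization. The covariance correction comes from Newey (1984), Murphy and Topel (1985) and Pagan (1986). We identify it by differentiating along a point-mass contamination, as in Hampel (1974); see also Ichimura and Newey (2022). Reducing the mean of a linear process to the mean of its innovations is the device of Phillips and Solo (1992). These tools are standard. What we add is an exact identity for the GD estimator and a single expansion that yields both its limit law and its corrected covariance matrix.

## 2 Model and Test

### 2.1 Setup

Let $x_t$ list the distinct regressors in a system of $N$ equations. Equation $i$ uses a subvector $x_{i,t}$ of length $k_i$, and $k:=\sum_i k_i$. For any vector $a$ of the same length as $x_t$, with corresponding subvectors $a_i$, put
$$X(a):=\operatorname{blkdiag}(a_1,\dots,a_N)\in\mathbb R^{k\times N}.$$
For $b\in\mathbb R^k$, define the matrix $B(b)$ by $B(b)a=X(a)'b$. With $X_t:=X(x_t)$, the model is
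$$y_t=\alpha+X_t'\beta+u_t,\qquad \mathbb E[u_t]=0,\qquad t=1,\dots,T. \tag{1}$$
The parameter of interest is $\kappa_0:=(\alpha',\beta')'$. Disjoint subvectors give MN's general setup, and $x_{i,t}=x_t$ gives their common-regressor case.

Write $\mu:=\mathbb E[x_t]$, $\bar x_t:=x_t-\mu$ and $z_t:=(\bar x_t',u_t')'$. Let $\varepsilon_t=(v_t',e_t')'$, partitioned like $z_t$, be the error of the best linear predictor of $z_t$ from its entire past.

**Assumption 1:**

**[1]** The process $\{z_t\}$ is covariance-stationary. It is purely nondeterministic: the linear projection of $z_t$ on $\{z_s:s\le t-h\}$ tends to zero in $L^2$ as $h\to\infty$. Its best linear one-step predictor involves only $p$ lags, where $1\le p<\infty$.

**[2]** The $\varepsilon_t$ are i.i.d. with positive definite covariance matrix $\Sigma$, and $v_t$ is independent of $e_t$.

This is MN's Assumption 1 without the condition $\mathbb E\|\varepsilon_t\|^{4+2\delta}<\infty$. It gives
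$$z_t=\sum_{j=1}^p\Psi_jz_{t-j}+\varepsilon_t,\qquad \Sigma=\operatorname{blkdiag}(\Sigma_{xx},\Sigma_{uu}). \tag{2}$$
No block of $\Psi_j$ is required to vanish, so we work under $EBD$, the weakest exogeneity condition that MN consider. Define
$$\ell_t:=(1,z_{t-1}',\dots,z_{t-p}')',\qquad d_t:=(z_t',\ell_t')',\qquad \Omega:=\Sigma_{uu}^{-1}.$$

**Lemma 1:** *Under Assumption 1:*

**(i)** *$\Gamma_0:=\mathbb E[d_td_t']$ is positive definite.*

**(ii)** *$z_t=\sum_{j\ge0}\Xi_j\varepsilon_{t-j}$ with geometrically decaying coefficients, and $P:=I-\sum_j\Psi_j$ is nonsingular.*

*Proof.* See Appendix A.1.

### 2.2 The two-step estimator and its corrected variance

Denote the last $N$ rows of $\Psi_j$ by $[C_j,\Phi_j]$; MN write $[\Psi_{ux,j},\Psi_{uu,j}]$. Put $C:=\sum_jC_j$ and $\Phi(L):=I_N-\sum_j\Phi_jL^j$, where $L$ is the lag operator. The last $N$ rows of (2) read
$$\Phi(L)u_t-\sum_jC_j\bar x_{t-j}=e_t. \tag{3}$$
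Combining (1) and (3) gives the Durbin regression
$$y_t=\gamma+X_t'\beta+\sum_j\Phi_jy_{t-j}+\sum_j\Lambda_jx_{t-j}+e_t, \tag{4}$$
where $\gamma:=\Phi(1)\alpha-C\mu$ and $\Lambda_j:=C_j-\Phi_jB(\beta)$.

Write row $i$ of (4) as $y_{i,t}=w_{i,t}'\theta_i+e_{i,t}$, where $w_{i,t}$ contains a constant, $x_{i,t}$, and $p$ lags of $y_t$ and $x_t$. By (1), $w_{i,t}$ is a nonsingular linear transformation of $(\bar x_{i,t}',\ell_t')'$. Hence $\mathbb E[w_{i,t}w_{i,t}']$ is positive definite by Lemma 1(i).

Let $n:=T-p$, and let $\langle\cdot\rangle$ denote the average over $t=p+1,\dots,T$. MN's estimator is computed as follows.

**(Step 1)** Fit each row of (4) by OLS, and call the residual vector $\hat e_t$. Set $\hat\mu:=\langle x_t\rangle$, $\hat C_j:=\hat\Lambda_j+\hat\Phi_jB(\hat\beta)$ and $W:=\langle\hat e_t\hat e_t'\rangle^{-1}$.

**(Step 2)** Form $\hat y_t^*:=\hat\Phi(L)y_t-\sum_j\hat C_j(x_{t-j}-\hat\mu)$ and $\hat Z_t':=[\hat\Phi(1),\ \hat\Phi(L)X_t']$, and compute
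$$\hat\kappa^{GD}=\begin{bmatrix}\hat\alpha^{GD}\\ \hat\beta^{GD}\end{bmatrix}:=\langle\hat Z_tW\hat Z_t'\rangle^{-1}\langle\hat Z_tW\hat y_t^*\rangle .$$

Collect the first-step parameters in $\vartheta:=(\theta_1',\dots,\theta_N',\mu')'$, with true value $\vartheta_0$. Let $y_t^*(\vartheta)$ and $Z_t(\vartheta)$ be the variables of Step 2 built from $\vartheta$, and put $Z_t:=Z_t(\vartheta_0)$.

**Assumption 2:** $Q:=\mathbb E[Z_t\Omega Z_t']$ is positive definite.

This is MN's Assumption 6. Since the leading block of $Q$ is $\Phi(1)'\Omega\Phi(1)$, it makes $\Phi(1)$ nonsingular.

The first-step moment $\psi_{1t}(\vartheta)$ stacks the vectors $w_{i,t}(y_{i,t}-w_{i,t}'\theta_i)$ and $x_t-\mu$. The second-step moment is the GLS score
$$\psi_{2t}(\kappa,\vartheta):=Z_t(\vartheta)\,\Omega\,\{y_t^*(\vartheta)-Z_t(\vartheta)'\kappa\}.$$
Evaluating everything at the true values, set
$$A_{11}:=\mathbb E\frac{\partial\psi_{1t}}{\partial\vartheta'},\qquad A_{21}:=\mathbb E\frac{\partial\psi_{2t}}{\partial\vartheta'},\qquad A_{22}:=\mathbb E\frac{\partial\psi_{2t}}{\partial\kappa'}=-Q.$$
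The matrix $-A_{11}$ is block diagonal with blocks $\mathbb E[w_{i,t}w_{i,t}']$ and $I$, so it is nonsingular. MN's adjusted moment and covariance matrix are
$$\tilde\psi_{2t}:=\psi_{2t}-A_{21}A_{11}^{-1}\psi_{1t},\qquad V^{GD}:=A_{22}^{-1}\Big[\sum_{h=-\infty}^{\infty}\operatorname{Cov}(\tilde\psi_{2t},\tilde\psi_{2,t-h})\Big](A_{22}^{-1})'. \tag{5}$$

### 2.3 An exact relation between the two steps

The results of this subsection are deterministic, and we will apply them to two kinds of average. By (1) and (2), the vectors $v_t$, $e_t$, $y_{t-j}$ and $x_{t-j}$ ($0\le j\le p$) are fixed linear functions of $d_t$. We may therefore run both steps with $\langle\cdot\rangle$ denoting expectation under *any* distribution of $d_t$ with finite second moments, and with *any* positive definite weight $W$. The estimates are rational functions of $W$ and
$$\Gamma:=\langle d_td_t'\rangle .$$

At $(\Gamma,W)=(\Gamma_0,\Omega)$, Step 1 returns $\vartheta_0$, because $e_t$ is orthogonal to $x_t$ and $\ell_t$. Step 2 then returns $\kappa_0$ for the same reason, since $y_t^*(\vartheta_0)-Z_t'\kappa_0=e_t$ by (3). The matrices inverted along the way are $\mathbb E[w_{i,t}w_{i,t}']$ and $Q$, which are nonsingular. Consequently,
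$$(\hat\vartheta,\hat\kappa^{GD})\text{ is a smooth function of }(\Gamma,W)\text{ near }(\Gamma_0,\Omega),\text{ where it equals }(\vartheta_0,\kappa_0). \tag{6}$$

Define
$$J_t:=X(v_t),\qquad M:=X(\mu),\qquad \tilde X_t':=\hat\Phi(L)X_t'-\langle\hat\Phi(L)X_t'\rangle,\qquad \hat G:=\langle\tilde X_tW\tilde X_t'\rangle .$$

**Lemma 2** (Exact form of the second step)**:** *Whenever the matrices inverted in the two steps are nonsingular,*
$$\hat\beta^{GD}=\hat\beta+\hat G^{-1}\langle J_tW\hat e_t\rangle. \tag{7}$$
*Moreover, with $\Delta:=\hat\beta^{GD}-\beta$,*
$$\hat\alpha^{GD}-\alpha+M'\Delta=\hat\Phi(1)^{-1}\Big\langle\hat\Phi(L)\{u_t-B(\Delta)\bar x_t\}+\sum_j\hat C_j(\bar x_t-\bar x_{t-j})\Big\rangle. \tag{8}$$

*Proof.* See Appendix A.2.

In (7) and (8), the errors in the estimated lag coefficients multiply only averages of mean-zero variables. Their convergence to zero is therefore enough, and no rate is needed.

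To make this precise, let $G$ be the value of $\hat G$ at $(\Gamma_0,\Omega)$. Put $D:=\mathbb E[J_tJ_t']$ and $H:=\mathbb E[J_t\Omega J_t']$, which are positive definite because $\Sigma$ is. Define
$$b_t:=G^{-1}J_t\Omega e_t+(I-G^{-1}H)D^{-1}J_te_t,\qquad \varphi_t:=\begin{bmatrix}\Phi(1)^{-1}(e_t+C\bar x_t)-M'b_t\\ b_t\end{bmatrix}.$$
Let $\xi_t$ list the entries of $v_te_t'$, $v_t\ell_t'$ and $z_t,\dots,z_{t-p}$. Both $\varphi_t$ and $\xi_t$ are functions of $d_t$ with population mean zero.

**Lemma 3** (Expansion)**:** *Let Assumptions 1 and 2 hold, and put $\rho:=\|\langle\xi_t\rangle\|$. As $(\Gamma,W)\to(\Gamma_0,\Omega)$,*
$$\hat\kappa^{GD}-\kappa_0=\langle\varphi_t\rangle+o(\rho),$$
*where $o(\rho)$ denotes a term bounded by $\rho$ times a quantity that tends to zero.*

*Proof.* See Appendix A.3.

### 2.4 Asymptotic properties of the generalized Durbin estimator

Applied to the sample, Lemma 3 gives the limit law. Applied to the population contaminated by one point, it shows that $\varphi_t=-A_{22}^{-1}\tilde\psi_{2t}$, which identifies the covariance matrix with (5).

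**Theorem 1** (Consistency and asymptotic distribution)**:** *Let Assumptions 1 and 2 hold. Almost surely, $\hat\kappa^{GD}$ is defined for all large $T$ and converges to $\kappa_0$. The series in (5) converges absolutely, and*
$$\sqrt n\,(\hat\kappa^{GD}-\kappa_0)\xrightarrow{d}\mathcal N(0,V^{GD}).$$

*Proof.* See Appendix A.4.

Theorem 1 contains MN's Theorems 2 and 3. Their moment condition is not used. Their Assumption 4, that $\mathbb E[w_{i,t}w_{i,t}']$ is positive definite, and their hypothesis that $A_{11}$ is nonsingular were both derived in Section 2.2.

### 2.5 Closed-form variance and the Wald test

The results of this subsection are by-products and are not needed for Theorem 1. Put
$$K:=[0,\ I_N]P^{-1},\qquad S_u:=K\Sigma K',\qquad V_1:=D^{-1}\,\mathbb E[J_t\Sigma_{uu}J_t']\,D^{-1}.$$
Here $S_u$ is the long-run variance of $u_t$, and $V_1$ is the asymptotic variance of the first-step slopes.

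**Corollary 1:** *Under Assumptions 1 and 2, $V^{GD}$ is positive definite and*
$$V^{GD}=\begin{bmatrix}S_u+M'V_\beta M&-M'V_\beta\\-V_\beta M&V_\beta\end{bmatrix},\qquad V_\beta=H^{-1}+(I-G^{-1}H)(V_1-H^{-1})(I-G^{-1}H)'. \tag{9}$$
*With common regressors, $\hat\beta^{GD}=\hat\beta$ exactly and $V_\beta=\Sigma_{uu}\otimes\Sigma_{xx}^{-1}$. The asymptotic variance of $\hat\alpha^{GD}$ is then*
$$S_u+(\mu'\Sigma_{xx}^{-1}\mu)\,\Sigma_{uu}. \tag{10}$$

*Proof.* See Appendix A.5.

**Remark 1:** If all $\Psi_j$ vanish, (10) becomes $(1+\mu'\Sigma_{xx}^{-1}\mu)\Sigma_{uu}$, the matrix behind the statistic of Gibbons et al. (1989).

To estimate (9), use $\hat\mu$ and $\hat G$, and obtain $\Psi_j$ and $\Sigma$ from an OLS fit of a VAR($p$) with intercept to $(x_t,\ y_t-X_t'\hat\beta)$. No kernel or bandwidth is involved.

**Corollary 2:** *Under Assumptions 1 and 2, this plug-in estimator is consistent for $V^{GD}$. Let $\hat V$ be this or any other consistent estimator, and let $R$ have full row rank $q$. Under $H_0:R\kappa_0=c$,*
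$$n\,(R\hat\kappa^{GD}-c)'(R\hat VR')^{-1}(R\hat\kappa^{GD}-c)\xrightarrow{d}\chi^2_q .$$

*Proof.* See Appendix A.6.

## 3 Conclusion

The limit theory of the GD estimator follows from its normal equations. The first step makes the residuals orthogonal to all lags, so the slope error is, to first order, an average of products of contemporaneous innovations. The intercept error adds the sample mean of the disturbances. This proves MN's theorem under second moments and gives an explicit covariance matrix for their Wald test. As in their theorem, the lag order is fixed; lag selection and the bootstrap are separate questions that we have not treated.

## Appendix: Proofs

Besides Slutsky's lemma and the continuous mapping theorem, we use two classical results about an i.i.d. sequence $\{\varepsilon_t\}$.

- *Ergodic theorem.* If $f(\varepsilon_t,\varepsilon_{t-1},\dots)$ is integrable, its sample mean converges almost surely to its expectation.
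- *Lindeberg–Lévy theorem.* If the vector $f(\varepsilon_t)$ has mean zero and finite covariance matrix $V$, then $n^{-1/2}\sum_{t=1}^nf(\varepsilon_t)\xrightarrow{d}\mathcal N(0,V)$.

### A.1 Proof of Lemma 1

(i) Suppose that $\sum_{j=0}^pa_j'z_{t-j}$ is almost surely constant. Its covariance with $\varepsilon_t$ is $a_0'\Sigma$, so $a_0=0$. Taking covariances with $\varepsilon_{t-1},\dots,\varepsilon_{t-p}$ in turn gives $a_1=\dots=a_p=0$.

(ii) Let $s_t:=(z_t',\dots,z_{t-p+1}')'$, and let $\Theta$ be the companion matrix of (2). Then
$$s_t=\sum_{j=0}^{h-1}\Theta^j(\varepsilon_{t-j}',0')'+\Theta^hs_{t-h}.$$
The last term is the projection of $s_t$ on the past up to $t-h$, so it tends to zero in $L^2$. Since $\operatorname{Var}(s_t)$ is positive definite by (i), $\Theta^h\to0$. Thus $\Theta$ has spectral radius below one, which gives the expansion. If $Pa=0$, then $\Theta$ fixes $(a',\dots,a')'$, so $a=0$. ∎

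### A.2 Proof of Lemma 2

By (2), $x_t-v_t$ is linear in $\ell_t$. Hence $w_{i,t}$ spans the same space as $(v_{i,t},\ell_t)$, and the first-step normal equations are
$$\langle\ell_t\hat e_t'\rangle=0,\qquad\langle J_t\hat e_t\rangle=0. \tag{11}$$
Substituting the fitted version of (4) and the definition of $\hat C_j$ into $\hat y_t^*$ gives
$$\hat y_t^*=\Big(\hat\gamma+\sum_j\hat C_j\hat\mu\Big)+\hat\Phi(L)X_t'\hat\beta+\hat e_t. \tag{12}$$
The positive definite matrix $\langle\hat Z_tW\hat Z_t'\rangle$ has leading block $\hat\Phi(1)'W\hat\Phi(1)$, so $\hat\Phi(1)$ is nonsingular. So is $\hat G$, the Schur complement of that block.

Let $r_t:=\hat y_t^*-\hat Z_t'\hat\kappa^{GD}$. The second-step normal equations are equivalent to
$$\langle r_t\rangle=0,\qquad\langle\tilde X_tWr_t\rangle=0.$$
Since $r_t$ and $\hat e_t$ both average to zero, (12) gives $r_t=\hat e_t-\tilde X_t'(\hat\beta^{GD}-\hat\beta)$. Therefore
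$$\hat G(\hat\beta^{GD}-\hat\beta)=\langle\tilde X_tW\hat e_t\rangle=\langle J_tW\hat e_t\rangle .$$
The last equality follows from (11), because every entry of $\tilde X_t-J_t$ is linear in $\ell_t$. This proves (7).

By (1), the same residual is
$$r_t=\hat\Phi(L)\{u_t-B(\Delta)\bar x_t\}-\hat\Phi(1)(\hat\alpha^{GD}-\alpha+M'\Delta)-\sum_j\hat C_j(x_{t-j}-\hat\mu).$$
Since $\hat\mu=\langle x_t\rangle$, the equation $\langle r_t\rangle=0$ is (8). ∎

### A.3 Proof of Lemma 3

Subtracting the fitted version of (4) from (4) gives
$$\hat e_t=e_t-J_t'(\hat\beta-\beta)-\Pi\ell_t,$$
where the matrix $\Pi$ is a fixed linear function of $\hat\vartheta-\vartheta_0$. By (6), $\Pi\to0$. The averages $\langle v_t\ell_t'\rangle$ and $\langle v_te_t'\rangle$ are $O(\rho)$. Hence, for $U=I_N$ and for $U=W$,
$$\langle J_tU\hat e_t\rangle=\langle J_tUe_t\rangle-\langle J_tUJ_t'\rangle(\hat\beta-\beta)+o(\rho).$$
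For $U=I_N$, the left side vanishes by (11), so
$$\hat\beta-\beta=D^{-1}\langle J_te_t\rangle+o(\rho).$$
For $U=W$, it follows that
$$\langle J_tW\hat e_t\rangle=\langle J_t\Omega e_t\rangle-HD^{-1}\langle J_te_t\rangle+o(\rho).$$
Inserting both into (7) and using $\hat G\to G$ gives $\Delta=\langle b_t\rangle+o(\rho)$.

The right side of (8) is a linear combination of $\langle z_t\rangle,\dots,\langle z_{t-p}\rangle$, each of which is $O(\rho)$. By (6), replacing $(\hat\Phi_j,\hat C_j,\Delta)$ in its coefficients by $(\Phi_j,C_j,0)$ changes it by $o(\rho)$. By (3), the result is $\Phi(1)^{-1}\langle e_t+C\bar x_t\rangle$. ∎

### A.4 Proof of Theorem 1

*Consistency.* Let $\langle\cdot\rangle$ be the sample average. Lemma 1(ii) and the ergodic theorem give $\Gamma\to\Gamma_0$ almost surely. Step 1 does not involve $W$, so (6) gives $\hat\vartheta\to\vartheta_0$, and hence $W=\langle\hat e_t\hat e_t'\rangle^{-1}\to\Omega$. Now (6) gives $\hat\kappa^{GD}\to\kappa_0$.

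*Normality.* Each entry of $v_te_t'$ and $v_t\ell_t'$ is a product of two independent square-integrable variables, and has mean zero given $\varepsilon_{t-1},\varepsilon_{t-2},\dots$. These entries therefore have finite variance and are serially uncorrelated. The autocovariances of $z_t$ are summable by Lemma 1(ii). Thus $\mathbb E[\rho^2]=O(1/n)$, and Lemma 3 yields
$$\sqrt n\,(\hat\kappa^{GD}-\kappa_0)=\sqrt n\,\langle\varphi_t\rangle+o_p(1).$$

Write $\simeq$ for equality up to a term with $L^2$ norm $O(1/n)$. We have $\langle z_{t-j}\rangle\simeq\langle z_t\rangle$, because the two sums differ in at most $2j$ terms. Averaging (3) and (2) therefore gives
$$\Phi(1)^{-1}\langle e_t+C\bar x_t\rangle\simeq\langle u_t\rangle\simeq K\langle\varepsilon_t\rangle,\qquad K=[0,\ I_N]P^{-1}.$$
Consequently,
$$\langle\varphi_t\rangle\simeq\langle m_t\rangle,\qquad m_t:=\begin{bmatrix}K\varepsilon_t-M'b_t\\ b_t\end{bmatrix}. \tag{13}$$
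The vector $m_t$ depends on $\varepsilon_t$ alone, and has mean zero and finite variance. By the Lindeberg–Lévy theorem, the limit law is $\mathcal N(0,\operatorname{Var}(m_t))$.

*The covariance matrix.* Fix a value $d$ of $d_t$, and mark evaluation at $d_t=d$ by a superscript $d$. For small $\tau\ge0$, run the two steps with $W=\Omega$ and
$$\langle f\rangle=(1-\tau)\,\mathbb E[f]+\tau f^d.$$
By (6), the output $(\vartheta_\tau,\kappa_\tau)$ has a derivative $(\dot\vartheta,\dot\kappa)$ at $\tau=0$. We compute $\dot\kappa$ in two ways.

First, $\langle\varphi_t\rangle=\tau\varphi^d$ and $\rho=\tau\|\xi^d\|$. Lemma 3 therefore gives $\dot\kappa=\varphi^d$.

Second, the normal equations are $\langle\psi_{1t}(\vartheta_\tau)\rangle=0$ and $\langle\psi_{2t}(\kappa_\tau,\vartheta_\tau)\rangle=0$. The moments are polynomials in the parameters with integrable coefficients, and they have mean zero at the true values. Differentiating at $\tau=0$ gives
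$$\psi_1^d+A_{11}\dot\vartheta=0,\qquad\psi_2^d+A_{21}\dot\vartheta+A_{22}\dot\kappa=0,$$
so $\dot\kappa=-A_{22}^{-1}\tilde\psi_2^d$.

Since $d$ was arbitrary, $\varphi_t=-A_{22}^{-1}\tilde\psi_{2t}$. Now $\varphi_t$ is a square-integrable function of $\varepsilon_t$ plus a linear function of $\bar x_t$, so its autocovariances decay geometrically by Lemma 1(ii). The series in (5) thus converges absolutely, and (13) gives
$$V^{GD}=\sum_h\operatorname{Cov}(\varphi_t,\varphi_{t-h})=\lim_{n\to\infty}\operatorname{Var}\Big(n^{-1/2}\sum_{t=p+1}^T\varphi_t\Big)=\operatorname{Var}(m_t).\qquad∎$$

### A.5 Proof of Corollary 1

Put $f_t:=H^{-1}J_t\Omega e_t$ and $g_t:=D^{-1}J_te_t$, so that
$$b_t=f_t+(I-G^{-1}H)(g_t-f_t).$$
Independence of $v_t$ and $e_t$ gives $\operatorname{Var}(g_t)=V_1$ and $\operatorname{Var}(f_t)=\operatorname{Cov}(g_t,f_t)=H^{-1}$. Hence $g_t-f_t$ is uncorrelated with $f_t$ and has variance $V_1-H^{-1}$. It follows that $\operatorname{Var}(b_t)=V_\beta$ and that $V_\beta-H^{-1}$ is positive semidefinite.

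The vector $b_t$ is bilinear in the independent, centered vectors $v_t$ and $e_t$, so it is uncorrelated with each of them. Thus $m_t$ is a nonsingular linear transformation of the uncorrelated pair $(K\varepsilon_t,b_t)$, which gives (9). The variance of this pair is $\operatorname{blkdiag}(S_u,V_\beta)$. It is positive definite because $K$ has full row rank and $H^{-1}$ is positive definite.

With common regressors, $J_t=I_N\otimes v_t$, so (11) gives $\langle v_t\hat e_t'\rangle=0$. Then (7) gives $\hat\beta^{GD}=\hat\beta$. Also $D=I_N\otimes\Sigma_{xx}$, $H=\Omega\otimes\Sigma_{xx}$ and $M=I_N\otimes\mu$. Therefore $V_1=H^{-1}=\Sigma_{uu}\otimes\Sigma_{xx}^{-1}$, and (10) follows. ∎

### A.6 Proof of Corollary 2

Each plug-in quantity is a rational function of $\Gamma$. By Lemma 1 and (6), it is continuous at $\Gamma_0$ and takes its true value there. Consistency follows from $\Gamma\to\Gamma_0$. The matrix $RV^{GD}R'$ is positive definite by Corollary 1, so Theorem 1 and Slutsky's lemma give the $\chi_q^2$ limit. ∎

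## References

Baillie, R. T., Diebold, F. X., Kapetanios, G., Kim, K. H., and Mora, A. (2024), "On Robust Inference in Time-Series Regression," *Econometrics Journal*, 28, 131–173.

Durbin, J. (1960), "Estimation of Parameters in Time-Series Regression Models," *Journal of the Royal Statistical Society, Series B*, 22, 139–153.

Frisch, R. and Waugh, F. V. (1933), "Partial Time Regressions as Compared with Individual Trends," *Econometrica*, 1, 387–401.

Gibbons, M. R., Ross, S. A., and Shanken, J. (1989), "A Test of the Efficiency of a Given Portfolio," *Econometrica*, 57, 1121–1152.

Hampel, F. R. (1974), "The Influence Curve and Its Role in Robust Estimation," *Journal of the American Statistical Association*, 69, 383–393.

Ichimura, H. and Newey, W. K. (2022), "The Influence Function of Semiparametric Estimators," *Quantitative Economics*, 13, 29–61.

Lovell, M. C. (1963), "Seasonal Adjustment of Economic Time Series and Multiple Regression Analysis," *Journal of the American Statistical Association*, 58, 993–1010.

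Montiel Olea, J. L. and Plagborg-Møller, M. (2021), "Local Projection Inference Is Simpler and More Robust Than You Think," *Econometrica*, 89, 1789–1823.

Moriya, K. and Noda, A. (2025), "A Note on the Asymptotic Properties of the GLS Estimator in Multivariate Regression with Heteroskedastic and Autocorrelated Errors," arXiv:2503.13950.

Moriya, K. and Noda, A. (2026), "Finite-Sample Properties of Model Specification Tests for Multivariate Dynamic Regression Models," arXiv:2601.21272.

Murphy, K. M. and Topel, R. H. (1985), "Estimation and Inference in Two-Step Econometric Models," *Journal of Business & Economic Statistics*, 3, 370–379.

Newey, W. K. (1984), "A Method of Moments Interpretation of Sequential Estimators," *Economics Letters*, 14, 201–206.

Pagan, A. (1986), "Two Stage and Related Estimators and Their Applications," *Review of Economic Studies*, 53, 517–538.

Phillips, P. C. B. and Solo, V. (1992), "Asymptotics for Linear Processes," *Annals of Statistics*, 20, 971–1001.

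Zellner, A. (1962), "An Efficient Method of Estimating Seemingly Unrelated Regressions and Tests for Aggregation Bias," *Journal of the American Statistical Association*, 57, 348–368.
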